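\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Call}{\mathcal{C}_{\mathrm{all}}}
\newcommand{\Cbd}{\mathcal{C}_{\mathrm{bd}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Functionals of Conditional Ranks]{Minimax Exponents for Conditional Transition Matrices and Other Functionals of Conditional Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional rank-rank regression summarizes within-group persistence by the correlation of two conditional ranks $U$ and $V$. Its slope, the entries of a conditional transition matrix, and many other mobility measures have the form $\Ep J(U,V)$. We determine the best polynomial rate at which such a measure can be estimated nonparametrically. Suppose that the two conditional distribution functions are $s$-H\"older in $d$ covariates whose unknown density is bounded above and below. The conditional copula may depend arbitrarily on the covariates, and is either unrestricted or has a bounded density. For every bounded nonadditive $J$ that is no rougher at the boundary of the unit square than inside it, the minimax exponent is $\min\{1/2,\,s/d,\,\alpha s/(2s+d)\}$, where $\alpha$ describes how smoothly the measure responds to a common shift of the ranks. With $n^\kappa$ groups of comparable size, $0<\kappa<1$, it is $\min\{1/2,\,\alpha(1-\kappa)/2\}$. In each model, one estimator of the law of $(U,V)$ attains the exponent for all these $J$. The slope has $\alpha=\infty$. A transition probability has $\alpha=1$, so no finite $s$ makes it root-$n$ estimable in these models. If the conditional marginal densities are also $s$-H\"older and bounded above and below, with $s>d/2$, the root-$n$ rate returns if and only if the copula is assumed to have smoothness at least $1+d/(2s)$ at the point of interest. Above that threshold the estimator is asymptotically normal.
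\end{abstract}

\maketitle

\section{Introduction}

Studies of mobility describe the dependence between a child's outcome $Y$ and a parent's outcome $W$ through their ranks. \citet{crrr} adjust such descriptions for covariates $X$ by passing to the conditional ranks $U=F_{Y\mid X}(Y\mid X)$ and $V=F_{W\mid X}(W\mid X)$. The slope of their conditional rank-rank regression (CRRR) is the correlation of $U$ and $V$. They also introduce conditional transition matrices, which tabulate the law of $(U,V)$ by deciles. Their theory covers the slope, under a distribution regression model with a fixed number of regressors and restricted tails. They point to richer conditioning as the next step.

Without covariates, the choice between these summaries does not affect the rate of convergence. The sample Spearman correlation and every entry of the sample transition matrix are root-$n$ consistent, whatever the copula. We ask which summaries keep this property when the conditional ranks must be learned nonparametrically, and how much the others lose.

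We answer the question for parameters $\theta_J=\Ep J(U,V)$, one score $J$ at a time. The score may be discontinuous. It must be bounded and nonadditive, and no rougher at the boundary of the unit square than inside it. The last condition holds, for example, for every bounded Borel function of winsorized ranks. To each score we attach a number $\alpha(J)\in[0,\infty]$, its \emph{shift smoothness}. Let the two conditional distribution functions be $s$-H\"older in $X\in[0,1]^d$, let $X$ have an unknown density bounded above and below, and let the conditional copula be unrestricted or have a bounded density. Our main theorem shows that the exponent of the minimax root mean squared error is
\begin{equation}\label{eq:main}
\min\Big\{\frac12,\ \frac sd,\ \alpha(J)\,\frac{s}{2s+d}\Big\}.
\end{equation}
When $X$ labels $n^\kappa$ groups of comparable size, such as neighborhoods or schools, the exponent is
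\begin{equation}\label{eq:main-groups}
\min\Big\{\frac12,\ \alpha(J)\,\frac{1-\kappa}{2}\Big\}.
\end{equation}
In both formulas, the last term corresponds to the accuracy of a single estimated rank, raised to the power $\alpha(J)$.

The formulas separate measures that are usually reported side by side. The CRRR slope has $\alpha=\infty$. It is root-$n$ estimable when $s>d/2$, and for every $\kappa<1$. A transition probability has $\alpha=1$. Its exponent is that of a conditional distribution function at a single point, or of an estimate from a single group, so averaging over the covariates gains no power of $n$. The probability that a child outranks the parent has $\alpha=0$ when the copula is unrestricted, and then no polynomial rate is attainable.

We also find what must be assumed to recover the root-$n$ rate for transition matrices. Suppose that the conditional marginal densities are $s$-H\"older in $x$ and bounded above and below, with $s>d/2$. Let the conditional copula have smoothness $\beta\in[1,2]$ at the point of interest. Then the root-$n$ rate is attainable if and only if $\beta\ge1+d/(2s)$. Under strict inequality we obtain a normal limit and confidence intervals. None of our upper bounds requires the copula to be continuous in $x$.

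The upper bounds come from one estimator, which is linear in $J$ and does not use $\alpha$ or $\beta$. It rests on two observations. First, true conditional ranks are exactly uniform, so a discontinuous score can be smoothed at a cost that does not depend on the distribution of the outcomes. Second, different parts of the score call for different estimates of the ranks. We split $J$ into frequency bands and estimate the band at frequency $m$ from covariate cells holding about $m^2$ observations. In such cells the noise in a rank is as large as the wavelength, and we remove its effect with an unbiased polynomial formula. For the lower bounds, we show that any roughness of $J$ can be exposed by some copula, through shifts of the conditional ranks that the data cannot detect.

The closest work concerns root-$n$ inference. \citet{liu} proposed the slope as a covariate-adjusted Spearman correlation, and \citet{wang} estimate it with deep transformation models. \citet{eg} derive locally robust moments for the slope and for other functionals of conditional distributions, and prove asymptotic normality under rate and remainder conditions. The law of $(U,V)$ is the partial copula of \citet{bergsma}; see also \citet{gov}. \citet{ps} obtain a Gaussian limit for its estimator when the conditional copula is smooth and does not depend on $x$, and \citet{segers} treats the case without covariates. We know of no earlier minimax theory for conditional transition matrices or for general scores.

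Several of our tools come from the theory of nonlinear functionals. Unbiased estimation of an approximating polynomial, paired with priors that match moments, was used for $L_r$ norms by \citet{lns}, \citet{cl} and \citet{hjm}. \citet{zl} combine frequency truncation with unbiased estimation in the Gaussian shift model. Thresholds of the type $1+d/(2s)$ and $1/(1-\kappa)$ are known in Gaussian models for the worst functional in a smoothness class \citep{ink,kz}. Our result concerns each individual score, allows discontinuities, and involves a copula and a covariate density that are unknown and may be arbitrarily rough. The use of separate samples for separate first steps follows \citet{nr}. The term $s/d$ in \eqref{eq:main} has a familiar source: we obtain it by combining the random signs of \citet{robins} with moment matching over covariate densities, an idea used by \citet{al}.

\medskip
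\paragraph{\textbf{Outline}} Section \ref{sec:example} contrasts the slope with a transition probability in an example. Section \ref{sec:functionals} defines the models and shift smoothness. Section \ref{sec:estim} gives the estimator, Section \ref{sec:theory} states the theorems, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Slope vs Transition Matrix: A Conceptual Example}\label{sec:example}

Fix $u_0,v_0\in(0,1)$ and $\beta\in[1,2]$. Let $q$ be smooth, compactly supported in $(0,1)$, and equal to one near $u_0$ and $v_0$. Put $H(y)=q(y)(y-u_0)_+^\beta$. For a small constant $c>0$ and a small unknown function $\tau(x)$, let
\begin{equation}\label{eq:example}
\Pr(Y\le y,W\le w\mid X=x)=\Phi_x(y)\,w+cH(y)q(w),\qquad \Phi_x(y)=y-\tau(x)q(y),
\end{equation}
on the unit square. The conditional density is close to one and is as smooth in $x$ as $\tau$ is. The conditional ranks are $U=\Phi_X(Y)$ and $V=W$, and the conditional copula is $uv+cH(\Phi_x^{-1}(u))q(v)$. Hence the CRRR slope and the transition probability are
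\begin{align}
\rho_C&=12c\int q(v)\,\dd v\int H(y)\{1-q'(y)\,\Ep\tau(X)\}\,\dd y,\notag\\
\Pr(U\le u_0,V\le v_0)&=u_0v_0+c\,\Ep[\tau(X)_+^\beta].\label{eq:example-tm}
\end{align}

The slope is affine in $\tau$, so errors in estimating $\tau$ average out over $x$. For $\beta=1$, the transition probability depends on the mean of the positive part of $\tau$. Where $\tau$ oscillates just below the noise level, the data reveal its low-order moments but not this mean. This is the difficulty that \citet{lns} found for the $L_1$ norm. The rest of the paper identifies the corresponding difficulty for a general score and shows that, for $s>d/2$, there is no other.

\section{Functionals of Conditional Ranks}\label{sec:functionals}

\subsection{Parameters and Models}
We observe $n$ independent copies of $Z=(Y,W,X)$. The conditional distribution functions $F_1(\cdot\mid x)$ of $Y$ and $F_2(\cdot\mid x)$ of $W$ are continuous. Let $U=F_1(Y\mid X)$ and $V=F_2(W\mid X)$. The conditional copula $\Gamma_x$ is the law of $(U,V)$ given $X=x$, and we use the same symbol for its distribution function.

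A \emph{score} is a bounded Borel function $J$ on $(0,1)^2$, and $\theta_J=\Ep J(U,V)$. Adding an additive function $f_1(u)+f_2(v)$ to $J$ changes $\theta_J$ by a known constant. We call $J$ \emph{nonadditive} if it is not Lebesgue almost everywhere equal to an additive function.

Fix $L>1$. The class $\mathcal C$ is either $\Call$, the set of all copulas, or $\Cbd$, the set of copulas with density at most $L$. For $s>0$, let $\mathcal H(s,L)$ be the set of functions on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. We study two models.

\begin{assumption}[Continuous Covariates]\label{ass:cont}
$X$ has a density $g$ on $[0,1]^d$ with $1/2\le g\le2$. For every $y$, the functions $F_1(y\mid\cdot)$ and $F_2(y\mid\cdot)$ belong to $\mathcal H(s,L)$. For every $x$, $\Gamma_x\in\mathcal C$.
\end{assumption}

\begin{assumption}[Many Groups]\label{ass:groups}
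$X$ takes $G=\lceil n^\kappa\rceil$ values, where $0<\kappa<1$, each with probability in $[1/(2G),2/G]$. For every $x$, $\Gamma_x\in\mathcal C$.
\end{assumption}

In either model, the minimax risk and the minimax exponent are
\[
R_n(J)=\inf_{\hat\theta}\sup_{P}\big\{\Ep_P(\hat\theta-\theta_J)^2\big\}^{1/2},\qquad r(J)=\sup\{r:\ R_n(J)=O(n^{-r})\}.
\]

\subsection{Shift Smoothness}
For $t\in\R^2$ and an integer $K\ge1$, write
\[
\Delta_t^KJ(z)=\sum_{j=0}^K(-1)^j\binom KjJ(z+jt).
\]
For $0<\eta<1/2$, let $\mathcal N_\eta$ be the set of signed measures $\nu$ on $[\eta,1-\eta]^2$ whose two margins vanish and which satisfy a size constraint. If $\mathcal C=\Call$, both margins of $|\nu|$ must be at most Lebesgue measure. If $\mathcal C=\Cbd$, $|\nu|$ itself must be at most Lebesgue measure. Up to scale, these are the differences of two copulas in $\mathcal C$ that agree near the boundary.

The \emph{shift smoothness} $\alpha(J)$ is the supremum of the $a\ge0$ such that, for every $\eta$ and all sufficiently large $K$,
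\begin{equation}\label{eq:alpha}
\sup_{\nu\in\mathcal N_\eta}\Big|\int\Delta_t^KJ\,\dd\nu\Big|=O(|t|^a)\qquad\text{as }t\to0.
\end{equation}
It depends only on $J$ and $\mathcal C$, and it ignores additive terms.

Condition \eqref{eq:alpha} says nothing about the boundary of the square. To control the boundary, define for bounded Borel $f$ on $\R^2$
\[
\|f\|=\sup_{\Gamma\in\mathcal C}\ \sup_{z_0\in\R^2}\int|f(z+z_0)|\,\dd\Gamma(z),
\]
and consider the condition that, for some $K$ and $C$,
\begin{equation}\label{eq:smooth}
\|\Delta_t^KJ\|\le C|t|^a\qquad\text{for all }t\in\R^2.
\end{equation}
We call $J$ \emph{tame} if, after subtracting a bounded additive function, it has a bounded Borel extension to $\R^2$ that satisfies \eqref{eq:smooth} for every $a\in(0,\alpha(J))$. This is the meaning of ``no rougher at the boundary than inside.'' We always use that version of a tame score.

\begin{lemma}[Tame Scores]\label{lemma:tame}
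(1) Let $\pi$ be the projection of $\R$ on $[\eta,1-\eta]$ for some $0<\eta<1/2$. If $f$ is any bounded Borel function and $J'$ is infinitely differentiable on $\R^2$, then $J(u,v)=J'(u,v)+f(\pi u,\pi v)$ is tame. (2) The scores in Table \ref{table:alpha} are tame and have the shift smoothness shown there, for any $u_0,v_0\in(0,1)$.
\end{lemma}

\begin{table}[ht]
\caption{Shift Smoothness of Mobility Measures}\label{table:alpha}
\centering
\begin{tabular}{llcc}
\toprule
Measure & $J(u,v)$ & $\Call$ & $\Cbd$\\
\midrule
CRRR slope & $12(u-.5)(v-.5)$ & $\infty$ & $\infty$\\
Mean absolute rank change & $|u-v|$ & 1 & 2\\
Transition probability & $1(u\le u_0,\,v\le v_0)$ & 1 & 1\\
Mean child rank, low-ranked parents & $u\,1(v\le v_0)/v_0$ & 1 & 1\\
Upward mobility & $1(u>v)$ & 0 & 1\\
\bottomrule
\end{tabular}
\end{table}

The last row is the analog, for conditional ranks, of the measure of \citet{bm}.

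\section{A Multiscale Estimator}\label{sec:estim}

\subsection{Frequency Bands}
Let $\chi$ be a real, even Schwartz function whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\Psi_m(u,v)=m^2\chi(mu)\chi(mv)$ and $S_mJ=J*\Psi_m$. The bands of $J$ are
\[
J_1=S_1J,\qquad J_m=S_mJ-S_{m/2}J\quad(m=2,4,8,\ldots).
\]
Sums over $m$ always run over powers of two. We write $\partial^{k,l}=\partial_u^k\partial_v^l$.

We use the bands up to a top frequency $\bar m$, each with its own partition of the covariate space into \emph{cells}. Under Assumption \ref{ass:cont}, the cells for band $m$ are the dyadic cubes of side $h_m$, where
\[
\bar m\asymp n^{s/(2s+d)},\qquad M_m:=nh_m^d\asymp m^2+\log^6n .
\]
On a cell, $p(x)$ is a basis of the polynomials of degree at most $\lceil s\rceil-1$, orthonormal for the uniform distribution on the cell. Under Assumption \ref{ass:groups}, the cells are the groups, $p=1$, $M_m=n/G$ and $\bar m\asymp(n/G)^{1/2}$.

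\subsection{Estimation}
For $\xi\in\R^B$ and $0\le k\le B$, let $e_k(\xi)=\binom Bk^{-1}\sum_{|A|=k}\prod_{b\in A}\xi_b$. If the $\xi_b$ are independent with a common mean, then $e_k(\xi)$ is unbiased for the $k$th power of that mean.

\begin{algorithm}[Estimator of $\theta_J$]\label{alg:est}
Split the sample into folds $I_0,I_1,I_2$ of size $N=\lfloor n/3\rfloor$, and let $\lambda=\lceil\log^2n\rceil$. Carry out steps (1)--(3) for each $m\le\bar m$.
\begin{enumerate}
\item In each cell, cut the observations of $I_1$, in their original order, into as many blocks of length $\lambda$ as possible, say $B$. For block $b$, let $\hat\Sigma_b=\lambda^{-1}\sum_{j\in b}p(X_j)p(X_j)'$ and
\[
\xi_b(y\mid x)=p(x)'\hat\Sigma_b^{-1}\frac1\lambda\sum_{j\in b}p(X_j)1(Y_j\le y).
\]
Set $\xi_b=0$ if $\hat\Sigma_b$ has an eigenvalue below $1/8$. Obtain $\tilde\xi_b(w\mid x)$, $b\le\tilde B$, in the same way from $I_2$ and $W$.
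\item Using the cell that contains $x$, put
\[
\hat J_m(y,w,x)=\sum_{k=0}^{B}\sum_{l=0}^{\tilde B}\frac{\partial^{k,l}J_m(0,0)}{k!\,l!}\,e_k\big(\xi(y\mid x)\big)\,e_l\big(\tilde\xi(w\mid x)\big).
\]
\item Let $\hat\theta_m=N^{-1}\sum_{i\in I_0}\hat J_m(Z_i)$. Set $\hat\theta_m=0$ instead if some cell has fewer than $M_m/12$ observations from $I_1$ or from $I_2$.
\item Let $\hat\theta_J$ be the average of $\sum_{m\le\bar m}\hat\theta_m$ over the three cyclic rotations of the folds.
\end{enumerate}
\end{algorithm}

\begin{remark}[One Estimator for All Scores]
Each coefficient $\partial^{k,l}J_m(0,0)$ is the integral of $J$ against a known function. Hence $\hat\theta_J=\int J\hat f$, where $\hat f$ is a signed density on $\R^2$ that does not depend on $J$ or $\mathcal C$. It estimates the law of $(U,V)$, and it is invariant to strictly increasing transformations of $Y$ and $W$.
\end{remark}

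\subsection{Inference}
The batch method \citep[see][]{im} avoids estimating the asymptotic variance.

\begin{algorithm}[Confidence Interval]\label{alg:ci}
Divide the sample into a fixed number $\ell\ge2$ of batches of equal size, and apply Algorithm \ref{alg:est} to each. Report the usual Student interval for a mean, with $\ell-1$ degrees of freedom, computed from the $\ell$ estimates.
\end{algorithm}

\section{Asymptotic Theory}\label{sec:theory}

The analysis has three steps.
\begin{enumerate}
\item Condition \eqref{eq:smooth} gives $\|J_m\|\le Cm^{-a}$, and the bands above $\bar m$ contribute $O(\bar m^{-a})$.
\item Band $m$ is estimated with bias $O(m\|J_m\|h_m^s)$ and with first-step noise $O(m\|J_m\|/\sqrt n)$. Apart from logarithms these are powers of $m$, so their sums are governed by the lowest and the highest band.
\item If \eqref{eq:alpha} fails, the offending $\nu$ yields a copula and the coefficients of $\Delta_t^K$ yield two priors. The priors separate $\theta_J$, but the data cannot distinguish them.
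\end{enumerate}
Throughout, $c$ and $C$ are positive constants that may depend on $J$ and on the fixed parameters of the model, but not on $n$ or $P$. Inequalities are for all large $n$.

\begin{theorem}[Risk of the Multiscale Estimator]\label{thm:upper}
Let $J$ be a bounded Borel function on $\R^2$ that satisfies \eqref{eq:smooth} for some $a>0$. Then
\[
\big\{\Ep(\hat\theta_J-\theta_J)^2\big\}^{1/2}\le C
\begin{cases}
n^{-1/2}+n^{-s/d}\log^Cn+n^{-as/(2s+d)}&\text{under Assumption \ref{ass:cont}},\\
n^{-1/2}+(G/n)^{a/2}&\text{under Assumption \ref{ass:groups}}.
\end{cases}
\]
\end{theorem}

The main result is that no estimator has a better exponent, for any tame nonadditive score.

\begin{theorem}[Minimax Exponent]\label{thm:main}
Let $\mathcal C$ be $\Call$ or $\Cbd$, and let $J$ be tame and nonadditive. Then $r(J)$ equals \eqref{eq:main} under Assumption \ref{ass:cont}, and \eqref{eq:main-groups} under Assumption \ref{ass:groups}.
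\end{theorem}

\begin{remark}[Consequences]
A transition probability has exponent $s/(2s+d)$ for all $s$ and $d$. This lower bound already holds in the family \eqref{eq:example} with $\beta=1$. There $X$ is known to be uniform, and the joint conditional density is $s$-H\"older in $x$ and as close to one as we like. For the mean absolute rank change with groups and bounded copula densities, the exponent is $\min\{1/2,1-\kappa\}$. Thus no bias correction makes that measure root-$n$ estimable when $\kappa>1/2$.
\end{remark}

We next ask how much smoothness of the copula a transition matrix requires. Fix $u_0,v_0\in(0,1)$ and $\beta\in[1,2]$.

\begin{assumption}[Smooth Copula]\label{ass:smooth}
(a) For each $x$ there are $c_1(x),c_2(x)\in[0,1]$ such that, on the unit square,
\[
\big|\Gamma_x(u,v)-\Gamma_x(u_0,v_0)-c_1(x)(u-u_0)-c_2(x)(v-v_0)\big|\le L\big(|u-u_0|+|v-v_0|\big)^\beta .
\]
(b) With continuous covariates, each $F_i(\cdot\mid x)$ has a density $f_i(y\mid x)\in[1/L,L]$ with respect to some probability measure that does not depend on $x$, and $f_i(y\mid\cdot)\in\mathcal H(s,L)$ for every $y$.
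\end{assumption}

Every copula satisfies part (a) with $\beta=1$. The dominating measures in part (b) need not be known, and no smoothness in $y$ is required.

\begin{theorem}[Transition Probabilities]\label{thm:tm}
Let $J=1(u\le u_0,v\le v_0)$, and add Assumption \ref{ass:smooth} to either model. Then the bounds of Theorem \ref{thm:upper} hold with $a=\beta$, and $R_n(J)=n^{-r+o(1)}$, where $r$ is given by \eqref{eq:main} or \eqref{eq:main-groups} with $\beta$ in place of $\alpha(J)$. In particular, with continuous covariates and $s>d/2$,
\[
R_n(J)=O(n^{-1/2})\quad\text{if and only if}\quad\beta\ge1+\frac d{2s}.
\]
With groups, the corresponding condition is $\beta\ge1/(1-\kappa)$.
\end{theorem}

Strictly inside the root-$n$ region, the estimator is asymptotically linear. For a smooth score $f$, let
\begin{multline*}
\psi_f(Z)=f(U,V)-\theta_f\\
+\int\big[\partial_uf(u,v)\{1(U\le u)-u\}+\partial_vf(u,v)\{1(V\le v)-v\}\big]\,\dd\Gamma_X(u,v).
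\end{multline*}
The integral has the form of the first-step corrections in \citet{eg}. Algorithm \ref{alg:est} never estimates it.

\begin{theorem}[Limit Distribution]\label{thm:clt}
Fix a distribution that satisfies Assumption \ref{ass:cont} with $s>d/2$. Suppose either that (i) $J$ is bounded and satisfies \eqref{eq:smooth} with $a>1+d/(2s)$, or that (ii) $J=1(u\le u_0,v\le v_0)$ and Assumption \ref{ass:smooth} holds with $\beta>1+d/(2s)$. Then $\psi_{S_mJ}$ converges in $L^2$ to a limit $\psi$ as $m\to\infty$, and
\[
\sqrt n(\hat\theta_J-\theta_J)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_{\Pr}(1)\rightsquigarrow N(0,\Ep\psi^2).
\]
In case (ii),
\[
\psi=J(U,V)-\theta_J-c_1(X)\{1(U\le u_0)-u_0\}-c_2(X)\{1(V\le v_0)-v_0\}.
\]
If $\Ep\psi^2>0$, the coverage of the interval in Algorithm \ref{alg:ci} converges to its nominal level.
\end{theorem}

\begin{remark}[Slope and Matrix]
Case (i) covers the CRRR slope whenever $s>d/2$, with no distribution regression model, no tail restriction and no condition on the copula. If case (ii) holds at every interior grid point of a transition matrix, the linear representation gives joint normality of all its entries and the slope.
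\end{remark}

\section{Conclusion}\label{sec:conclusion}

Rank measures that are equally easy to estimate without covariates can differ sharply after nonparametric conditioning. For tame nonadditive scores, the shift smoothness determines the minimax exponent in both of our models, and one estimator attains it. The CRRR slope is among the easiest measures. Root-$n$ inference on a conditional transition matrix needs an additional assumption on the copula, whose strength Theorem \ref{thm:tm} identifies.

The results determine exponents and leave subpolynomial factors open. They do not cover unbounded scores, or give the exact exponent for scores that are roughest at the boundary. The estimator takes $s$ as given, and we have not studied its finite-sample behavior.

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{al} Aronow, P. M., and P. Lopatto (2026): ``Nearly-minimax variance estimation under rough random design,'' arXiv:2607.13170.

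\bibitem[Bergsma(2011)]{bergsma} Bergsma, W. (2011): ``Nonparametric testing of conditional independence by means of the partial copula,'' arXiv:1101.4607.

\bibitem[Bhattacharya and Mazumder(2011)]{bm} Bhattacharya, D., and B. Mazumder (2011): ``A nonparametric analysis of black--white differences in intergenerational income mobility in the United States,'' \emph{Quantitative Economics}, 2, 335--379.

\bibitem[Cai and Low(2011)]{cl} Cai, T. T., and M. G. Low (2011): ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Annals of Statistics}, 39, 1012--1041.

\bibitem[Chernozhukov et~al.(2024)]{crrr} Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren, and F. Vella (2024): ``Conditional rank-rank regression,'' arXiv:2407.06387.

\bibitem[Escanciano and Gazzei(2026)]{eg} Escanciano, J. C., and G. Gazzei (2026): ``Debiasing functionals of conditional distributions,'' arXiv:2610.38529.

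\bibitem[Gijbels et~al.(2015)]{gov} Gijbels, I., M. Omelka, and N. Veraverbeke (2015): ``Partial and average copulas and association measures,'' \emph{Electronic Journal of Statistics}, 9, 2420--2474.

\bibitem[Han et~al.(2020)]{hjm} Han, Y., J. Jiao, and R. Mukherjee (2020): ``On estimation of $L_r$-norms in Gaussian white noise models,'' \emph{Probability Theory and Related Fields}, 177, 1243--1294.

\bibitem[Ibragimov et~al.(1987)]{ink} Ibragimov, I. A., A. S. Nemirovskii, and R. Z. Khas'minskii (1987): ``Some problems on nonparametric estimation in Gaussian white noise,'' \emph{Theory of Probability and Its Applications}, 31, 391--406.

\bibitem[Ibragimov and M\"uller(2010)]{im} Ibragimov, R., and U. K. M\"uller (2010): ``$t$-statistic based correlation and heterogeneity robust inference,'' \emph{Journal of Business and Economic Statistics}, 28, 453--468.

\bibitem[Koltchinskii and Zhilova(2021)]{kz} Koltchinskii, V., and M. Zhilova (2021): ``Efficient estimation of smooth functionals in Gaussian shift models,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57, 351--386.

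\bibitem[Lepski et~al.(1999)]{lns} Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.

\bibitem[Liu et~al.(2018)]{liu} Liu, Q., C. Li, V. Wanga, and B. E. Shepherd (2018): ``Covariate-adjusted Spearman's rank correlation with probability-scale residuals,'' \emph{Biometrics}, 74, 595--605.

\bibitem[Newey and Robins(2018)]{nr} Newey, W. K., and J. M. Robins (2018): ``Cross-fitting and fast remainder rates for semiparametric estimation,'' arXiv:1801.09138.

\bibitem[Portier and Segers(2018)]{ps} Portier, F., and J. Segers (2018): ``On the weak convergence of the empirical conditional copula under a simplifying assumption,'' \emph{Journal of Multivariate Analysis}, 166, 160--181.

\bibitem[Robins et~al.(2009)]{robins} Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): ``Semiparametric minimax rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.

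\bibitem[Segers(2012)]{segers} Segers, J. (2012): ``Asymptotics of empirical copula processes under non-restrictive smoothness assumptions,'' \emph{Bernoulli}, 18, 764--782.

\bibitem[Wang et~al.(2026)]{wang} Wang, X., L. Feng, and Z. Wang (2026): ``Conditional rank-rank regression via deep conditional transformation models,'' arXiv:2603.07230.

\bibitem[Zhou and Li(2019)]{zl} Zhou, F., and P. Li (2019): ``A Fourier analytical approach to estimation of smooth functions in Gaussian shift model,'' arXiv:1911.02010.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lemma:tame}}

For $\nu\in\mathcal N_\eta$, the measure $|\nu|$ is dominated by a copula in $\mathcal C$. Hence $|\int f\,\dd\nu|\le\|f\|$, and \eqref{eq:smooth} implies $\alpha(J)\ge a$. Given a signed measure $\mu$ with margins $\mu_1,\mu_2$, and probability measures $\lambda_1,\lambda_2$ on $\R$, the measure
\begin{equation}\label{eq:center}
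\mu-\mu_1\otimes\lambda_2-\lambda_1\otimes\mu_2+\mu(\R^2)\,\lambda_1\otimes\lambda_2
\end{equation}
has vanishing margins.

\emph{Part (1).} Cut $J'$ off smoothly outside the square. Its differences are $O(|t|^K)$ uniformly, so it suffices to treat $J(u,v)=f(\pi u,\pi v)$ on $\R^2$. Subtract $J(u,1)+J(1,v)-J(1,1)$, so that $J=0$ when $u\ge1-\eta$ or $v\ge1-\eta$. Let $K|t|\le\eta/4$ and $D=\Delta_t^KJ$. Then $D$ does not depend on $u$ in the region $u\le3\eta/4$, and it vanishes for $u\ge1-3\eta/4$. The same holds for $v$.

Take a translate $\Gamma$ of a copula in $\mathcal C$, and form the signed measure $\operatorname{sgn}(D)\,\dd\Gamma$. Apply to it the Markov kernel that replaces each coordinate below $\eta/2$ by an independent uniform draw from $[\eta/4,\eta/2]$. Call the result $\mu$. Let $\nu$ be \eqref{eq:center} with $\lambda_1=\lambda_2$ uniform on $[1-\eta/2,1-\eta/4]$. Neither operation changes the integral of $D$, so $\int D\,\dd\nu=\int|D|\,\dd\Gamma$. Moreover, $\nu/C\in\mathcal N_{\eta/4}$ for a constant $C$ that depends only on $\eta$ and $L$. Thus \eqref{eq:alpha} implies \eqref{eq:smooth} for small $t$. For other $t$, \eqref{eq:smooth} follows from boundedness.

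\emph{Part (2).} The slope is smooth. For the other rows, cut off the unbounded factors $u$ and $|u-v|$ smoothly outside $|u|\le2$ and $|u-v|\le2$. A copula gives mass at most $|t|$ to a horizontal or vertical strip of width $|t|$. A copula in $\Cbd$ gives mass $O(|t|)$ to a diagonal strip of that width. These facts give \eqref{eq:smooth} with the tabulated exponents, using $K=2$ for $|u-v|$ under $\Cbd$ and $K=1$ otherwise.

It remains to bound $\alpha(J)$ from above. The third and fourth scores have the form $j(u)1(v\le v_0)$ with $j$ not constant. For $t=(0,\delta)$, the difference $\Delta_t^KJ$ equals $j(u)$ on $v_0-\delta<v\le v_0$ and vanishes for $v>v_0$. Let $\nu$ have density $b(u)\{1(v_0-\delta<v\le v_0)-1(v_0<v\le v_0+\delta)\}$, where $b$ has compact support in $(0,1)$, $|b|\le1$, $\int b=0$ and $\int jb\ne0$. The integral in \eqref{eq:alpha} is then of order $\delta$.

For the two diagonal scores, take $t=(\delta,0)$ and $K\ge2$. Their differences vanish unless $-K\delta\le u-v\le0$. On $-\delta<u-v<0$ they equal $2|u-v|$ and $-1$, respectively. Restrict attention to $v\in[.2,.3]$. Under $\Cbd$, let $\mu$ be Lebesgue measure on this strip. Under $\Call$, let $\mu$ be the measure $\dd v$ on the segment $u=v-\delta/2$. Apply \eqref{eq:center} with $\lambda_1$ and $\lambda_2$ uniform on $[.5,.6]$ and $[.7,.8]$, and rescale by a constant. The integrals are of orders $\delta^2$ and $\delta$ under $\Cbd$, and $\delta$ and $1$ under $\Call$. \qed

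\section{Proofs of Section \ref{sec:theory}: Upper Bounds}

Constants in this appendix do not depend on $m,k,l$. Put $\omega_m=\|J_m\|$. Under Assumption \ref{ass:groups}, read $h_m^s$ as zero. In both models, for $m\le\bar m$,
\begin{equation}\label{eq:tuning}
h_m^s\le C/m,\qquad M_m\ge c(m^2+\log^6n).
\end{equation}

\subsection{Bands and Blocks}
Integration by parts in the Fourier integral of $\chi$ gives
\begin{equation}\label{eq:chi}
|\chi^{(k)}(u)|\le C^{k+1}(1+|u|)^{-6}.
\end{equation}

\begin{lemma}[Bands]\label{lemma:bands}
Let $J$ be bounded. (1) Under \eqref{eq:smooth}, $\|J-S_mJ\|+\omega_m\le Cm^{-a}$. (2) $|\partial^{k,l}J_m|\le C(Cm)^{k+l}$ everywhere. (3) If $\Gamma\in\mathcal C$ and $\Phi$ is a Borel map with $|\Phi(z)-z|\le\delta\le C/m$, then
\[
\int|\partial^{k,l}J_m\circ\Phi|\,\dd\Gamma\le C(Cm)^{k+l}\omega_m,\qquad\int|J_m\circ\Phi-J_m|\,\dd\Gamma\le Cm\,\omega_m\delta .
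\]
\end{lemma}

\begin{proof}
The seminorm is translation invariant, so $\|f*f'\|\le\|f\|\int|f'|$. The function $J^\circ=J-\int\Delta_t^KJ\,\Psi_{m/2}(t)\,\dd t$ is a linear combination of the functions $J*\Psi_{m/(2j)}$, $1\le j\le K$. Hence $S_mJ^\circ=J^\circ$, and $\|J-S_mJ\|\le C\|J-J^\circ\|\le Cm^{-a}$. This gives (1).

Next, $J_m=J_m*\Psi_{2m}$. Differentiating the kernel and using \eqref{eq:chi} gives (2), and also $\|\partial^{k,l}J_m\|\le C(Cm)^{k+l}\omega_m$. By (2), the Taylor series of $J_m$ converges everywhere, so
\[
|\partial^{k,l}J_m(\Phi(z))|\le\sum_{i,j\ge0}\frac{\delta^{i+j}}{i!\,j!}\,|\partial^{k+i,l+j}J_m(z)| .
\]
Integrating gives the first bound in (3). The second follows by integrating the gradient along the segment from $z$ to $\Phi(z)$.
\end{proof}

Now fix $m$ and one rotation of the folds. Write $M=M_m$ and $h=h_m$. Condition on the cell labels of the observations in $I_1\cup I_2$. The count condition in step (3) of Algorithm \ref{alg:est} fails with probability at most $Cne^{-cM}$, which is smaller than any power of $n$. On that event $\hat\theta_m$ has bounded error, so we may assume that the condition holds. Then, by \eqref{eq:tuning},
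\begin{equation}\label{eq:B}
\min(B,\tilde B)\ge cM/\lambda\ge c(m\log n+\log^4n)
\end{equation}
in every cell. All blocks are independent, and those from one fold and one cell are identically distributed.

Let $\bar F_1=\Ep\xi_b$ and $\bar F_2=\Ep\tilde\xi_b$. Put $\zeta_b=\xi_b-\bar F_1$ and $\tilde\zeta_b=\tilde\xi_b-\bar F_2$, and let $\bar U=\bar F_1(Y\mid X)$ and $\bar V=\bar F_2(W\mid X)$. For fixed $x$, we write $\dd\xi_{b,x}$, $\dd\zeta_{b,x}$ and $\dd\tilde\zeta_{b,x}$ for the signed measures with these distribution functions. For a cell $Q$ and a bounded function $f(y_1,\ldots,y_k,w_1,\ldots,w_l)$, let $\|f\|_Q$ be its $L^2$ norm when the arguments are drawn independently from the laws of $Y$ and of $W$ given $X\in Q$.

\begin{lemma}[Blocks]\label{lemma:blocks}
(1) $|\bar F_i-F_i|\le Ch^s$. Under Assumption \ref{ass:smooth}(b), the same bound holds for their densities. (2) For $x\in Q$ and sets of blocks $A,\tilde A$ of sizes $k,l$,
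\[
\Ep\Big(\int f\prod_{b\in A}\dd\zeta_{b,x}\prod_{b\in\tilde A}\dd\tilde\zeta_{b,x}\Big)^2\le(C/\lambda)^{k+l}\|f\|_Q^2 .
\]
\end{lemma}

\begin{proof}
The basis $p$ is uniformly bounded, and $\Sigma=\Ep[pp'\mid X\in Q]$ has eigenvalues in $[1/4,4]$. By Hoeffding's inequality, a block is set to zero with probability at most $Ce^{-c\lambda}$. This never happens with groups. Otherwise, the least squares weights are bounded by $C/\lambda$ and reproduce polynomials of degree $\lceil s\rceil-1$. Taylor's theorem gives (1).

For (2), first let $(k,l)=(1,0)$. Let $\gamma$ be the coefficient and $\varepsilon$ the residual in the population regression of $f(Y)$ on $p(X)$ within $Q$. For a block that is not set to zero,
\begin{equation}\label{eq:ls}
\int f\,\dd\xi_{b,x}-p(x)'\gamma=p(x)'\hat\Sigma_b^{-1}\frac1\lambda\sum_{j\in b}p(X_j)\varepsilon_j .
\end{equation}
The summands are independent and centered, and $\Ep\varepsilon^2+|\gamma|^2\le C\|f\|_Q^2$. So $\int f\,\dd\xi_{b,x}$ has variance at most $C\|f\|_Q^2/\lambda$. The general case follows by applying this bound to one block at a time, conditionally on the others.
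\end{proof}

\subsection{The Error in One Band}
Let $T$ be the Taylor polynomial of $J_m$ at the origin, of degrees $B$ and $\tilde B$. The identity $e_j(\mu+\zeta)=\sum_k\binom jk\mu^{j-k}e_k(\zeta)$, for scalar $\mu$, gives
\begin{equation}\label{eq:hoeffding}
\hat J_m(Z)=\sum_{k\le B,\ l\le\tilde B}\frac{\partial^{k,l}T(\bar U,\bar V)}{k!\,l!}\,e_k\big(\zeta(Y\mid X)\big)\,e_l\big(\tilde\zeta(W\mid X)\big).
\end{equation}
For fixed $Z$, products over different sets of blocks are orthogonal. Since $k!\binom Bk\ge(B/e)^k$, Lemma \ref{lemma:blocks}(2) and \eqref{eq:B} show that
\begin{equation}\label{eq:weights}
\Ep\Big(\frac{e_k(\zeta)\,e_l(\tilde\zeta)}{k!\,l!}\Big)^2\le\frac{(C/M)^{k+l}}{k!\,l!}.
\end{equation}

Every monomial of $J_m-T$ has total degree $i+j>\min(B,\tilde B)$. Multiply the bound on its coefficient from Lemma \ref{lemma:bands}(2) by $2^{i+j-\min(B,\tilde B)}\ge1$, and sum over all $i,j$. On $[-2,2]^2$ this yields
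\[
|\partial^{k,l}(J_m-T)|\le(Cm)^{k+l}e^{Cm}2^{-\min(B,\tilde B)}\le(Cm)^{k+l}n^{-2}.
\]
Let $\check J_m$ be \eqref{eq:hoeffding} with $D_{k,l}=\partial^{k,l}J_m(\bar U,\bar V)$ in place of $\partial^{k,l}T(\bar U,\bar V)$. By \eqref{eq:weights} and $m^2\le CM$, the difference $\hat J_m-\check J_m$ is $O(n^{-2})$ in $L^2$. Up to an error of that order,
\[
\hat\theta_m-\theta_{J_m}=\mathsf b_m+\mathsf e_m+\mathsf t_m,
\]
where the bias, the evaluation noise and the training noise are
\[
\mathsf b_m=\Ep D_{0,0}-\theta_{J_m},\qquad\mathsf e_m=\frac1N\sum_{i\in I_0}\check J_m(Z_i)-\int\check J_m\,\dd P,\qquad\mathsf t_m=\int\check J_m\,\dd P-\Ep D_{0,0}.
\]

Lemmas \ref{lemma:bands} and \ref{lemma:blocks}(1), together with \eqref{eq:tuning}, give
\begin{equation}\label{eq:D}
\Ep[\,|D_{k,l}|\mid X]\le C(Cm)^{k+l}\omega_m,\qquad\Ep D_{k,l}^2\le C(Cm)^{2(k+l)}\omega_m .
\end{equation}
By Lemma \ref{lemma:bands}(3) and \eqref{eq:weights}, therefore,
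\begin{equation}\label{eq:be}
|\mathsf b_m|\le Cm\,\omega_mh^s,\qquad\Ep\mathsf e_m^2\le N^{-1}\Ep\check J_m(Z)^2\le C\omega_m/n .
\end{equation}

The training noise is a sum of independent terms, one for each cell. Define
\begin{equation}\label{eq:f}
f_{k,l,x}(y_1,\ldots,y_k,w_1,\ldots,w_l)=\Ep\big[D_{k,l}\,1(Y\ge\max_iy_i)\,1(W\ge\max_iw_i)\mid X=x\big],
\end{equation}
where an empty maximum is $-\infty$. The term for cell $Q$ is the sum over $k+l\ge1$ of $1/(k!\,l!)$ times the average, over sets $A,\tilde A$ of sizes $k,l$, of
\[
\int_Q\Big(\int f_{k,l,x}\prod_{b\in A}\dd\zeta_{b,x}\prod_{b\in\tilde A}\dd\tilde\zeta_{b,x}\Big)\dd P_X(x).
\]
These variables are centered, and orthogonal for different pairs $(A,\tilde A)$. Apply Minkowski's inequality in $x$ and Lemma \ref{lemma:blocks}(2). Since $\sum_QP_X(Q)^2\le CM/n$, we obtain
\begin{equation}\label{eq:train}
\Ep\mathsf t_m^2\le\frac{CM}n\sum_{k+l\ge1}\frac{(C/M)^{k+l}}{k!\,l!}\ \sup_{Q}\sup_{x\in Q}\|f_{k,l,x}\|_Q^2 .
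\end{equation}
By \eqref{eq:D}, $\|f_{k,l,x}\|_Q\le C(Cm)^{k+l}\omega_m$. Hence
\begin{equation}\label{eq:t}
\Ep\mathsf t_m^2\le\frac{CM}n\big(e^{Cm^2/M}-1\big)\omega_m^2\le\frac{Cm^2\omega_m^2}n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
We have $|\theta_J-\theta_{S_{\bar m}J}|\le\|J-S_{\bar m}J\|$. By Lemma \ref{lemma:bands}(1), \eqref{eq:be} and \eqref{eq:t}, the root mean squared error is at most a constant times
\[
\bar m^{-a}+\sum_{m\le\bar m}m^{1-a}h_m^s+n^{-1/2}\sum_{m\le\bar m}\big(m^{-a/2}+m^{1-a}\big).
\]
The last term is $O(n^{-1/2})$ if $a>1$. Otherwise it is $O(n^{-1/2}\bar m^{1-a}\log n)$, which is $O(\bar m^{-a})$.

The middle term vanishes with groups. With continuous covariates, the frequencies $m\le\log^3n$ contribute $O(n^{-s/d}\log^Cn)$. The others contribute at most
\[
Cn^{-s/d}\sum_{m\le\bar m}m^{1+2s/d-a}\le C\big(n^{-s/d}\log n+\bar m^{-a}\big),
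\]
because $\bar m^{1+2s/d}\asymp n^{s/d}$. \qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm:tm}}
The score satisfies \eqref{eq:smooth} with $a=1$. This settles $\beta=1$ and gives $\omega_m\le C/m$. Let $\beta>1$. Extend $\Gamma_x$ to $\R^2$ as a distribution function. Assumption \ref{ass:smooth}(a) then holds on $\R^2$ with a larger constant. Since $\Psi_m$ is even and integrates to one,
\[
\theta_{S_mJ}=\Ep\int\Gamma_X\big((u_0,v_0)+t\big)\Psi_m(t)\,\dd t=\theta_J+O(m^{-\beta}).
\]
It remains to improve the bounds on $\mathsf b_m$ and $\mathsf t_m$ for $m\ge2$.

\textsc{Step 1} (An integral identity). Fix $x$. By Lemma \ref{lemma:blocks}(1) and the lower bound on the densities, $\bar U=U+\epsilon(U)$ and $\bar V=V+\tilde\epsilon(V)$ given $X=x$, where $\epsilon$ and $\tilde\epsilon$ have supremum norms and Lipschitz constants at most $Ch^s\le\min(C/m,1/2)$. Extend them by constants outside $[0,1]$. For $\sigma\in[0,1]$, let $\Phi(u)=u+\sigma\epsilon(u)$ and $\tilde\Phi(v)=v+\sigma\tilde\epsilon(v)$.

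We have $S_mJ(u,v)=A_m(u)\tilde A_m(v)$, where $A_m(u)=\int_{-\infty}^{m(u_0-u)}\chi$ and $\tilde A_m$ is defined likewise with $v_0$. Let $k\ge1$ and $l\ge0$. Let $\phi$ and $\tilde\phi$ have supremum norm and total variation at most $C$, with $\tilde\phi=1$ if $l=0$. We claim that
\begin{multline}\label{eq:key}
\int\partial^{k,l}S_mJ\big(\Phi(u),\tilde\Phi(v)\big)\phi(u)\tilde\phi(v)\,\dd\Gamma_x(u,v)\\
=1(l=0)\,c_1(x)\int_\R A_m^{(k)}(\Phi(u))\phi(u)\,\dd u+O\big((Cm)^{k+l}m^{-\beta}\big).
\end{multline}
Indeed, the integrand is a product $\Lambda(u)\tilde\Lambda(v)$, with $\Lambda=(A_m^{(k)}\circ\Phi)\phi$. Both factors have bounded variation and vanish at $+\infty$. Since $\Gamma_x$ has continuous margins, Fubini's theorem turns the left side into $\iint\Gamma_x(u,v)\,\dd\Lambda(u)\,\dd\tilde\Lambda(v)$. Insert the expansion of Assumption \ref{ass:smooth}(a). Its affine part gives the main term, because
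\[
\int\dd\Lambda=0,\qquad\int(u-u_0)\,\dd\Lambda=-\int\Lambda\,\dd u,\qquad\int\dd\tilde\Lambda=-1(l=0).
\]
The remainder has the stated order because \eqref{eq:chi} gives $\int(1+m|u-u_0|)^2\,|\dd\Lambda|\le C(Cm)^k$, and the analogous bound for $\tilde\Lambda$. This proves \eqref{eq:key}.

The identity also holds for $S_{m/2}J$. By subtraction it holds for $J_m$, with $\bar A=A_m-A_{m/2}$ in place of $A_m$. The case $k=0<l$ is symmetric.

\textsc{Step 2} (Bias). We have
\[
J_m(\bar U,\bar V)-J_m(U,V)=\int_0^1\big\{\partial_uJ_m(\Phi(U),\tilde\Phi(V))\,\epsilon(U)+\partial_vJ_m(\Phi(U),\tilde\Phi(V))\,\tilde\epsilon(V)\big\}\,\dd\sigma .
\]
With continuous covariates, apply Step 1 with $(k,l)=(1,0)$ and $\phi=\epsilon/h^s$. Since $\phi$ is Lipschitz, replacing it by $\phi(u_0)$ changes the main term by $O(1/m)$. Also, $\int\bar A'(\Phi(u))\,\dd u=O(1/m)$, because $\int\bar A'=0$ and $\Phi'=1+O(1/m)$. The second summand is treated in the same way. Hence $|\mathsf b_m|\le Cm^{1-\beta}h^s$. With groups, $\mathsf b_m=0$.

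\textsc{Step 3} (Training noise). Apply Step 1 to \eqref{eq:f} with $\sigma=1$ and $\phi(u)=1(u\ge u^*)$, where $u^*=F_1(\max_iy_i\mid x)$, and with the analogous $\tilde\phi$. The main term vanishes if $k,l\ge1$. If $l=0$, a change of variables gives
\[
\int_{u^*}^\infty\bar A^{(k)}(\Phi(u))\,\dd u=-\bar A^{(k-1)}(\Phi(u^*))+O\big((Cm)^km^{-2}\big).
\]
By \eqref{eq:chi}, the first term on the right is bounded by $C(Cm)^{k-1}(1+m|u^*-u_0|)^{-1}$. Under the law that defines $\|\cdot\|_Q$, the variable $u^*$ has density at most $kL^2$. Therefore
\[
\|f_{k,l,x}\|_Q\le C(Cm)^{k+l}\big(m^{-\beta}+m^{-3/2}\big).
\]
By \eqref{eq:train}, $\Ep\mathsf t_m^2\le C(m^{2-2\beta}+m^{-1})/n$. The standard deviations of $\mathsf e_m$ and $\mathsf t_m$ thus sum to $O(n^{-1/2})$. The biases are summed as in the proof of Theorem \ref{thm:upper}, with $a=\beta$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}
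\textsc{Step 1} (Reduction to one band). In case (i), Lemma \ref{lemma:bands} bounds the $L^2$ norm of $\psi_{J_m}$ by $C(\omega_m^{1/2}+m\omega_m)$, which is summable. So $\psi$ exists. In case (ii), apply \eqref{eq:key} with $\sigma=0$, $(k,l)=(1,0)$, and $\phi(u)=1(U\le u)-u$ on $[0,1]$ and zero elsewhere. The remainder is $O(m^{1-\beta})$. The main term converges boundedly and almost surely to $-c_1(X)\{1(U\le u_0)-u_0\}$. Together with the symmetric statement and $S_mJ(U,V)\to J(U,V)$ in $L^2$, this gives the stated $\psi$.

In both cases, the preceding proofs show that the truncation error and $\sum_m|\mathsf b_m|$ are $o(n^{-1/2})$. They also show that $\sqrt n\sum_{m>m_0}(\mathsf e_m+\mathsf t_m)$ has $L^2$ norm at most $Cm_0^{-c}$, uniformly in $n$. It therefore suffices to prove, for each fixed $m$, that the average of $\mathsf e_m+\mathsf t_m$ over the rotations is $n^{-1}\sum_i\psi_{J_m}(Z_i)+o_\Pr(n^{-1/2})$.

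\textsc{Step 2} (Reduction to linear terms). For fixed $m$, we have $M\to\infty$ and $h\to0$. By \eqref{eq:weights}, $\check J_m(Z)\to J_m(U,V)$ in $L^2$. Hence
\[
\mathsf e_m=\frac1N\sum_{i\in I_0}\{J_m(U_i,V_i)-\theta_{J_m}\}+o_\Pr(n^{-1/2}).
\]
The terms of $\mathsf t_m$ with $k+l\ge2$ have total variance $O(1/(nM))$, as in \eqref{eq:train}. For a bounded family $f=(f_x)$ of functions of $y$, define
\begin{align*}
\mathcal L(f)&=\sum_Q\frac1{B_Q}\sum_{b\le B_Q}\int_Q\int f_x\,\dd\zeta_{b,x}\,\dd P_X(x),\\
\mathcal L'(f)&=\frac1N\sum_{j\in I_1}\big\{f_{X_j}(Y_j)-\Ep[f_{X_j}(Y_j)\mid X_j]\big\},
\end{align*}
where $B_Q$ is the number of blocks in $Q$. The $(1,0)$ term of $\mathsf t_m$ is $\mathcal L(f_{1,0,\cdot})$. The functions $f_{1,0,x}(y)$ converge uniformly to $f^0_x(y)=\Ep[\partial_uJ_m(U,V)1(Y\ge y)\mid X=x]$, and $\mathcal L'(f^0)$ is the average over $I_1$ of the $\partial_u$ part of $\psi_{J_m}$.

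By Lemma \ref{lemma:blocks}(2) and the Cauchy--Schwarz inequality, both $\mathcal L(f)$ and $\mathcal L'(f)$ have second moment at most $Cn^{-1}\int\sup_y|f_x(y)|^2\dd x$. The map $x\mapsto f^0_x$ is bounded and measurable, with values in the separable space $C[-\infty,\infty]$. It can therefore be approximated in this norm by maps that are constant on the dyadic cubes of some fixed size. So it suffices to show that $\mathcal L(f)-\mathcal L'(f)=o_\Pr(n^{-1/2})$ for such a map.

\textsc{Step 3} (Linear terms). For large $n$, such an $f$ does not depend on $x$ within a cell. Let $\bar p=\Ep[p(X)\mid X\in Q]$. Since the span of $p$ contains the constants, $\bar p'\Sigma^{-1}p(x)=1$. Integrating \eqref{eq:ls} gives
\[
\int_Q\int f\,\dd\xi_{b,x}\,\dd P_X(x)=P_X(Q)\Big\{\bar p'\gamma+\frac1\lambda\sum_{j\in b}\varepsilon_j+\mathrm{rem}_b\Big\}.
\]
Unless the block is set to zero, $\mathrm{rem}_b=\bar p'(\hat\Sigma_b^{-1}-\Sigma^{-1})\lambda^{-1}\sum_{j\in b}p(X_j)\varepsilon_j$. Fourth-moment bounds for averages of bounded variables give $\Ep\,\mathrm{rem}_b^2\le C/\lambda^2$. After centering and summing over independent blocks,
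\[
\mathcal L(f)=\sum_Q\frac{P_X(Q)}{B_Q\lambda}\sum_{b\le B_Q}\sum_{j\in b}\varepsilon_j+O_\Pr\big((n\lambda)^{-1/2}\big).
\]
Given the cell labels, the $\varepsilon_j$ are bounded, independent and centered. Because $M\ge c\log^6n$, we have $\max_Q|NP_X(Q)/(B_Q\lambda)-1|\to_\Pr0$, and the fraction of $I_1$ left out of the blocks tends to zero. Thus $\mathcal L(f)=N^{-1}\sum_{j\in I_1}\varepsilon_j+o_\Pr(n^{-1/2})$.

Finally, $\varepsilon_j$ differs from the $j$th summand of $\mathcal L'(f)$ by the error in approximating $\Ep[f_X(Y)\mid X]$ by least squares on the cells. That error has mean zero and tends to zero in $L^2$. This proves the claim of Step 2. The $(0,1)$ term is symmetric, and averaging over the rotations gives the linear representation.

The batch estimates in Algorithm \ref{alg:ci} are independent and have the same nondegenerate normal limit. The coverage statement follows from the continuous mapping theorem. \qed

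\section{Proofs of Section \ref{sec:theory}: Lower Bounds}

\subsection{Two Lemmas}

\begin{lemma}[Two Priors]\label{lemma:priors}
Suppose that two priors on a model induce laws of the sample within total variation distance $1/2$. Suppose also that the prior means of $\theta_J$ differ by $D>0$, and that its prior standard deviations are at most $D/16$. Then $R_n(J)\ge cD$.
\end{lemma}

\begin{proof}
Given an estimator with maximal root mean squared error $R$, choose the prior whose mean is closer to the estimate. By Chebyshev's inequality, each error probability of this test is at most $1/16+16R^2/D^2$. Their sum is at least $1/2$.
\end{proof}

\begin{lemma}[Hidden Shifts]\label{lemma:hidden}
Let $X$ be uniform, and divide its range into $G$ cells of equal probability. For $x$ in cell $Q$, let $(Y,W)$ have conditional law $(1+\tau_Q\ell_x)\,\dd\mu_x$, where $\mu_x$ is a fixed probability measure, $|\ell_x|\le C$ and $\int\ell_x\,\dd\mu_x=0$. Draw the $\tau_Q$ independently from one of two distributions on $[-C\delta,C\delta]$ whose moments of order less than $K$ agree. If $n/G\ge n^c$, $n\delta^2/G\le Cn^{-\epsilon}$ and $K>2/\epsilon$ for some $\epsilon>0$, then the total variation distance between the two laws of the sample tends to zero.
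\end{lemma}

\begin{proof}
Condition on the covariates. With probability tending to one, every cell holds $n_Q\le2n/G$ observations. The likelihood ratio in a cell, relative to $\tau_Q=0$, is $\sum_A\Ep[\tau_Q^{|A|}]\prod_{i\in A}\ell_{X_i}(Y_i,W_i)$, where $A$ runs over sets of observations in the cell. The products are orthogonal under $\tau_Q=0$. So the squared $L^2$ distance between the two likelihood ratios is at most $4\sum_{k\ge K}\binom{n_Q}k(C\delta)^{2k}\le Cn^{-\epsilon K}$. Summing the resulting total variation bounds over the $G\le n$ cells gives $Cn^{1-\epsilon K/2}\to0$.
\end{proof}

Fix a smooth $\varphi:\R^d\to[0,1]$, with compact support in $(0,1/2)\times(0,1)^{d-1}$, that equals one on some cube. Let $\varphi_Q$ be its rescaling to a cell $Q$ of side $h$. The function $\sum_Q\tau_Q\varphi_Q$ belongs to $\mathcal H(s,C\max_Q|\tau_Q|h^{-s})$. With groups, put $\varphi_Q=1_Q$.

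Given $K$, the \emph{even} and \emph{odd} priors draw $j_Q$, independently across cells, from the Binomial$(K,1/2)$ law conditioned to be even or odd. The two expectations of a function $f(j_Q)$ differ by $2^{1-K}\sum_j(-1)^j\binom Kjf(j)$. In particular, their moments of order less than $K$ agree.

For small $\epsilon>0$ we link $\delta$ and $n$ as follows. With continuous covariates,
\begin{equation}\label{eq:scales}
\delta\asymp n^{-(1+\epsilon)s/(2s+d)},\qquad G=h^{-d},
\end{equation}
where $1/h$ is an integer and $h^s\asymp\delta$ with a large enough constant. With groups, $\delta\asymp n^{-(1-\kappa+\epsilon)/2}$. In both cases $n\delta^2/G\asymp n^{-\epsilon}$, and $n/G$ is a positive power of $n$.

\subsection{Proof of Theorem \ref{thm:main}}
Theorem \ref{thm:upper} and tameness show that $r(J)$ is at least \eqref{eq:main} or \eqref{eq:main-groups}. This is trivial when $\alpha(J)=0$. We bound $r(J)$ from above by each term in turn.

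\textsc{Step 1} (The term $1/2$). Since $J$ is nonadditive, $\partial_u\partial_vJ$ is a nonzero distribution on $(0,1)^2$. Hence there are smooth $q_1,q_2$ with compact support in $(0,1)$ such that
\begin{equation}\label{eq:nonadd}
\iint J(u,v)\,q_1'(u)q_2'(v)\,\dd u\,\dd v\ne0 .
\end{equation}
Let $(Y,W)$ be independent of $X$, with density $1+\tau q_1'(y)q_2'(w)$. The values $\tau=0$ and $\tau=cn^{-1/2}$ give samples with chi-squared distance $O(c^2)$. Lemma \ref{lemma:priors} gives $R_n(J)\ge cn^{-1/2}$ in both models.

\textsc{Step 2} (The term involving $\alpha$). Write $\alpha=\alpha(J)$. By Step 1 we may assume that $\alpha<\alpha^*$, where $\alpha^*=1+d/(2s)$ with continuous covariates and $\alpha^*=1/(1-\kappa)$ with groups. Choose $a>\alpha$ and $a'\in[0,1)$ such that
\begin{equation}\label{eq:aa}
a<a'+\alpha^*-1,
\end{equation}
with $0<a'<\alpha$ if $\alpha>0$, and $a'=0$ otherwise. We can take $a$ arbitrarily close to $\alpha$. Fix a small $\epsilon$. By the definition of $\alpha$, there are $\eta$, an integer $K>2/\epsilon$, and a sequence of vectors $t\to0$ and measures $\nu\in\mathcal N_\eta$ such that
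\[
\Big|\int\Delta_t^KJ\,\dd\nu\Big|\ge\delta^a,\qquad\delta=|t|.
\]
To each member of the sequence, attach a sample size $n$ through \eqref{eq:scales} or its analog for groups.

\emph{The distributions.} The positive and negative parts $\nu^\pm$ of $\nu$ have the same margins, with densities $r_1,r_2\le1$ and mass $r_0\le1$. For a small fixed $c_0>0$, the measures
\[
\mu_\pm=c_0\nu^\pm+\frac{\{1-c_0r_1(y)\}\{1-c_0r_2(w)\}}{1-c_0r_0}\,\dd y\,\dd w
\]
are copulas, and they dominate half of Lebesgue measure on the unit square. Let $q$ be smooth, compactly supported in $(0,1)$, and equal to one on $[\eta,1-\eta]$. For $\tau\in\R^2$ with $|\tau|\le K\delta$, put
\[
\mu_\pm^\tau=\mu_\pm+\{\tau_1q'(y)+\tau_2q'(w)\}\,\dd y\,\dd w .
\]
Under $\mu_\pm^\tau$ the ranks are $\Phi_\tau(y,w)=(y+\tau_1q(y),\,w+\tau_2q(w))$. The copula belongs to $\mathcal C$, since in the case of $\Cbd$ its density is $1+O(c_0+\delta)$. Let $\vartheta_\pm(\tau)=\int J\circ\Phi_\tau\,\dd\mu_\pm^\tau$. On the support of $\nu$, the map $\Phi_\tau$ is a translation, so
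\begin{equation}\label{eq:contrast}
\vartheta_+(\tau)-\vartheta_-(\tau)=c_0\int J(z+\tau)\,\dd\nu(z).
\end{equation}

Define two families, indexed by $\sigma\in\{+,-\}$. Let $X$ be uniform. For $x\in Q$, put $\tau(x)=j_Q\varphi_Q(x)t$. The conditional law is $\mu_\sigma^{\tau(x)}$ where $\varphi_Q(x)=1$, and $\mu_+^{\tau(x)}$ elsewhere. Both families lie in the model, because only the margins must be smooth in $x$. In each family, Lemma \ref{lemma:hidden} applies to the even and odd priors, with $\tau_Q=j_Q\delta$.

\emph{Separation.} Let $D_\sigma$ be the difference between the two prior means of $\theta_J$ in family $\sigma$. By \eqref{eq:contrast},
\[
D_+-D_-=c_0\,2^{1-K}\,\Pr\Big(\sum_Q\varphi_Q(X)=1\Big)\int\Delta_t^KJ\,\dd\nu .
\]
Hence $|D_\sigma|\ge c\delta^a$ for at least one $\sigma$.

\emph{Concentration.} We claim that $|\vartheta_\pm(\tau)-\vartheta_\pm(0)|\le C\delta^{a'}$. This is clear if $a'=0$. Otherwise take $m\asymp1/\delta$ and use tameness. Replacing $J$ by $S_mJ$ in both terms costs at most $2\|J-S_mJ\|\le C\delta^{a'}$. Replacing $\mu_\pm^\tau$ by $\mu_\pm$ then costs $O(\delta)$. By Lemma \ref{lemma:bands}(3), removing $\Phi_\tau$ costs at most $C\delta\sum_{m'\le m}(m')^{1-a'}\le C\delta^{a'}$. This proves the claim.

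The cells are independent, so $\theta_J$ has prior standard deviation at most $CG^{-1/2}\delta^{a'}$. With continuous covariates, $G^{-1/2}\asymp\delta^{\alpha^*-1}$. With groups, $G^{-1/2}\asymp\delta^{\kappa/(1-\kappa+\epsilon)}$, and this exponent tends to $\alpha^*-1$ as $\epsilon\to0$. By \eqref{eq:aa}, the standard deviation is $o(\delta^a)$ for small $\epsilon$.

Lemma \ref{lemma:priors} now gives $R_n(J)\ge c\delta^a$ along a sequence $n\to\infty$. Letting $\epsilon\downarrow0$ and $a\downarrow\alpha$ shows that $r(J)\le\alpha s/(2s+d)$ with continuous covariates, and $r(J)\le\alpha(1-\kappa)/2$ with groups.

\textsc{Step 3} (The term $s/d$). Consider continuous covariates. By Step 1 we may assume that $s<d/2$. Take $q_1,q_2$ from \eqref{eq:nonadd}. Choose a smooth $b$ with compact support in $(0,1)$, $\int b=0$, and $b=1$ on the support of $q_1$. For small $\tau$, let
\[
\Lambda(\tau)=\iint J\big(y+\tau q_1(y),w\big)\,b(y)q_2'(w)\,\dd y\,\dd w .
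\]
The substitution $u=y+\tau q_1(y)$ shows that $\Lambda$ is smooth, and that $\Lambda'(0)=-\iint Jq_1'q_2'\ne0$.

Fix $K$. Use cells of side $h$ with $nh^d\asymp n^{-1/K}$, and let $\delta=c_0h^s$ for a small $c_0$. Let $Q^+$ be the half of $Q$ that contains the support of $\varphi_Q$. Independently across cells, draw $(\varsigma,\sigma,\gamma)$ as follows. The sign $\varsigma$ is uniform on $\{-1,1\}$ and independent of the rest. The level is $\gamma=1+j/(2K)$ with $j\sim\mathrm{Binomial}(K,1/2)$. The sign $\sigma$ has conditional mean $\pm(-1)^j\gamma^{-2}$, and the choice of $\pm$ defines the two priors.

The covariate density equals $\gamma$ on $Q^+$ and $2-\gamma$ on the rest of $Q$. For $x\in Q$, the conditional density of $(Y,W)$ is
\[
1+\varsigma\big\{\delta\varphi_Q(x)q_1'(y)+c_0\sigma1(x\in Q^+)\,b(y)q_2'(w)\big\}.
\]
These distributions satisfy Assumption \ref{ass:cont}.

Every cell has probability $h^d$, so we may condition on the cell labels. Consider the likelihood of the observations in one cell, averaged over $\varsigma$. It does not involve $\sigma$ unless at least two observations fall in $Q^+$. In that case, if the cell holds at most $K+1$ observations, the likelihood is $\gamma^2$ times a polynomial in $\gamma$ of degree at most $K-1$. The weights $(-1)^j\binom Kj\gamma^{-2}$ annihilate such functions. So the two laws of the sample agree unless some cell holds at least $K+2$ observations. That event has probability at most $h^{-d}(nh^d)^{K+2}=O(n^{-1/K})$.

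Cell $Q$ contributes to $\theta_J$ the amount
\[
h^d\iint J+c_0\gamma\sigma\varsigma\int_{Q^+}\Lambda\big(\varsigma\delta\varphi_Q(x)\big)\,\dd x .
\]
Averaging over $\varsigma$ and summing over cells shows that the prior means of $\theta_J$ are
\[
\iint J\ \pm\ c_0\delta\,\Lambda'(0)\Big(\int\varphi\Big)2^{-K}\sum_{j=0}^K(-1)^j\binom Kj\frac1{1+j/(2K)}+O(\delta^2).
\]
The sum is nonzero, because the $K$th derivative of $1/\gamma$ has constant sign. The prior standard deviations are $O(h^{d/2})=o(\delta)$. Lemma \ref{lemma:priors} gives $R_n(J)\ge cn^{-(1+1/K)s/d}$ for all large $n$. Since $K$ is arbitrary, $r(J)\le s/d$. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:tm}}
In Steps 1 and 3 above, the conditional copula is $uv$ plus a function with arbitrarily small derivatives up to order two. The marginal densities are close to one and $s$-H\"older in $x$. So these distributions satisfy Assumption \ref{ass:smooth}, and both bounds apply, for all large $n$.

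For the remaining term, use the family \eqref{eq:example} with $X$ uniform and
\[
\tau(x)=\delta\sum_Q(1-j_Q)\varphi_Q(x).
\]
Take $\delta$ as in \eqref{eq:scales}, or its analog for groups, and $K>2/\epsilon$. The derivative $H'$ is bounded, and it is H\"older of order $\beta-1$ when $\beta>1$. Hence, for small $c$, these distributions belong to the model and satisfy Assumption \ref{ass:smooth}. The conditional density is affine in $\tau(x)$ and bounded away from zero, so Lemma \ref{lemma:hidden} applies to the even and odd priors. By \eqref{eq:example-tm},
\[
\theta_J=u_0v_0+c\,\delta^\beta\sum_Q1(j_Q=0)\,\Ep[\varphi_Q(X)^\beta].
\]
The event $j_Q=0$ has probability $2^{1-K}$ under the even prior and zero under the odd prior. So the prior means differ by a positive multiple of $\delta^\beta$, while the standard deviations are $O(G^{-1/2}\delta^\beta)$. Lemma \ref{lemma:priors} gives $R_n(J)\ge c\delta^\beta$ for all large $n$.

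Since $\epsilon$ is arbitrary, these bounds and the upper bound give $R_n(J)=n^{-r+o(1)}$. Below the stated thresholds, $r<1/2$. At or above them, the upper bound is $O(n^{-1/2})$. \qed

\end{document}
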